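\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Load of Nonlinear Function Retrieval\\ with Uncoded Caches, Many Users and Large Fields}
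\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a coded caching system has many more users than files, some of the multicast messages of Maddah-Ali and Niesen can be rebuilt from the others and need not be sent. This saving is known to extend from files to scalar linear functions of the files. We ask how much of it is left when users may request arbitrary element-wise functions. Under uncoded cache placement, in the limit of many users and then of large field size, we show that none is left: for every number of files and every cache size, it is optimal to send all the multicast messages and to memory-share with the cacheless scheme. Over fields of characteristic two the same holds to first order for large libraries, and polynomials of bounded binary degree suffice to approach the limit to any given accuracy. The converse allows arbitrary nonlinear delivery over arbitrarily long files. It rests on a structure theorem, derived from the polynomial Freiman--Ruzsa theorem, which says that one random hash function, reused at all positions of a source, extracts full entropy except at positions that are known or repeated.
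\end{abstract}

\section{Introduction}
\label{sec:intro}

In the coded caching scheme of Maddah-Ali and Niesen (MAN)~\cite{man}, each multicast message serves many users at once. Yu {\it et al.}~\cite{yma} observed that the messages useful to a set of leaders determine all the others, and that sending only those is optimal under uncoded cache placement (see also~\cite{wtp}). Wan {\it et al.}~\cite{slfr} obtained the same load for Scalar Linear Function Retrieval (SLFR), which they proposed as a first step towards the retrieval of general functions. Ma and Tuninetti~\cite{mt} then explained why the omitted messages can be rebuilt: the decoding coefficients are proportional to minors of the demand matrix, and the encoding coefficients must satisfy constraints given by the cycles of a graph.

That explanation depends entirely on linearity, whereas the MAN messages themselves can carry any element-wise function. For general functions the optimal load therefore lies between the load with the leader saving and the load without it. To the best of our knowledge, neither bound has been improved. The works~\cite{glfr,mm} treat linear maps and matrix products that mix different positions of the files. Nonlinear demands appear in computation broadcast~\cite{sj,nlcb}, but the genie-aided converse used there cannot exceed the SLFR load under MAN placement. The difficulty is that a delivery code may re-encode very long blocks in an arbitrary way, so the failure of the known identities for nonlinear demands proves nothing.

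This paper closes the gap when the users are many and the field is large. {\it We show that, in this regime and under uncoded placement, no delivery code retains any part of the leader saving for general element-wise functions.} For instance, with two files and caches of one file, the limiting load is $7/8$, against $3/4$ for SLFR.

The proof views a random demand as a hash function. The usual leftover hash lemma~\cite{hill} does not help, because the same function is reused at an unbounded number of dependent positions. We prove a substitute, for which the main tool is the solution of Marton's conjecture by Gowers, Green, Manners and Tao~\cite{ggmt}. The idea that a nonlinear family cannot coexist with a nontrivial code across positions was suggested to us by the results of~\cite{berczi} on tensor products of polymatroids. One step is a robust relative of Kneser's theorem for products of codes~\cite{mz}. We also use sampling by subspaces, as in~\cite{ikw}, and Shearer's covering argument~\cite{cgfs}.

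Section~\ref{sec:model} gives the model and the known bounds. The main result is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists what remains open, and the appendices contain two examples.

Our notation is as follows.
\begin{itemize}
\item System parameters are in sans-serif font, and $[b]:=\{1,\ldots,b\}$.
\item $Q[\Ic,\Jc]$ is the submatrix of $Q$ with rows in $\Ic$ and columns in $\Jc$.
\item For binary vectors, $uv$ is the element-wise product, and $v+\Cc$ is the coset of $v$ modulo a subspace $\Cc$.
\item Entropies are in bits, and $x^+:=\max(x,0)$.
\end{itemize}

\section{Problem Formulation and Known Results}
\label{sec:model}

\subsection{Problem Formulation}
A server holds $\sN$ files, each made of $\sB$ independent uniform symbols of $\F_\sq$, and reaches $\sK$ users over an error-free shared link. Unless stated otherwise $\sq=2^\sd$, and a symbol is identified with $\sd$ bits by means of a basis. The $\sN$ symbols at position $b$ form a {\it column} $A_b\in\F_2^{\sL}$, where $\sL:=\sN\sd$. The library is $A=(A_1,\ldots,A_\sB)$. For a function $f$ on $\F_2^\sL$ we write
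\[
f(A):=(f(A_1),\ldots,f(A_\sB)).
\]

The placement is uncoded: each user stores the bits of $A$ at a set of at most $\mu\sL\sB$ {\it locations} in $[\sB]\times[\sL]$, where $\mu:=\sM/\sN$. No symmetry across users or files is assumed.

Let $\Vc_\sD$ be the vector space of functions $\F_2^\sL\to\F_2$ given by polynomials of degree at most $\sD$. In the {\it degree-$\sD$ problem}, user $k$ demands $f_k(A)$ for some $f_k\in\Vc_\sD^{\sd}$, so that a demand has the size of one file. Every SLFR demand has degree one, and $\sD=\sL$ allows every map $\F_\sq^\sN\to\F_\sq$. The demands are known to everybody. The server sends a message $X$ of $\sR\sB\sd$ bits, and each user decodes from $X$ and its cache. Encoders and decoders are arbitrary.

We denote by $\sR^\star_\sD(\sM)$ the infimum of the loads $\sR$ for which the error probability can be made to vanish, for all demands, as $\sB\to\infty$. We write $\sR^\star_{\rm all}(\sM)$ when all maps $\F_\sq^\sN\to\F_\sq$ are allowed. The latter is also defined for odd $\sq$, with caches that store whole symbols.

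\subsection{Known Results}

\paragraph{Cache Placement}
For $t=\sK\mu$ an integer, the MAN scheme splits the positions into equal blocks, one for each $t$-subset $\Tc$ of the users. The columns $A_\Tc$ of that block are stored by the users in $\Tc$.

\paragraph{Delivery}
For each $(t+1)$-subset $\Sc$ the server sends
\begin{align}
W_\Sc=\sum_{k\in\Sc}f_k(A_{\Sc\setminus\{k\}}).
\label{eq:W}
\end{align}
User $k\in\Sc$ can compute all terms but its own, whatever the functions are. The load is
\begin{align}
\frac{\sK-t}{t+1}\le\frac{1-\mu}{\mu}.
\label{eq:man}
\end{align}
For SLFR with $\sK\ge\sN$, suitable signs in~\eqref{eq:W} make $\binom{\sK-\sN}{t+1}$ messages redundant~\cite{slfr,mt}. This gives the optimal load under uncoded placement,
\begin{align}
\frac{\binom{\sK}{t+1}-\binom{\sK-\sN}{t+1}}{\binom{\sK}{t}}
\ \xrightarrow{\ \sK\to\infty\ }\
\sR_{\rm lin}(\sM):=\frac{1-\mu}{\mu}\left(1-(1-\mu)^\sN\right).
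\label{eq:lin}
\end{align}

\paragraph{Converse}
Under MAN placement, the genie-aided bound~\cite{yma,nlcb} reads
\[
\sR\ge\sum_{k\in[\sK]}\frac{\binom{\sK-k}{t}}{\binom{\sK}{t}}\,
\frac{H\big(f_k(A_1)\mid f_1(A_1),\ldots,f_{k-1}(A_1)\big)}{\sd}.
\]
The weights decrease with $k$, and the normalized entropies are at most one and add up to at most $\sN$. Hence no choice of functions takes this bound above the SLFR load in~\eqref{eq:lin}. The question is where the optimal load for general functions lies between~\eqref{eq:lin} and~\eqref{eq:man}.

\section{Main Result}
\label{sec:main}

The lower convex envelope of the point $(0,\sN)$ and the right side of~\eqref{eq:man} is
\begin{align}
\sR_{\rm nl}(\sM):=
\begin{cases}
\sN-\dfrac{(\sN+1)^2}{4}\,\mu, & 0\le\mu\le\dfrac{2}{\sN+1},\\[2mm]
\dfrac{1-\mu}{\mu}, & \dfrac{2}{\sN+1}\le\mu\le1.
\end{cases}
\label{eq:nl}
\end{align}

\begin{theorem}
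\label{thm:main}
For every $\epsilon>0$ there is an integer $\sD_0$, depending only on $\epsilon$, with the following property. Let $\sq=2^\sd$, $\sD_0\le\sD\le\sN\sd$ and $\sK\ge\sq^{\dim\Vc_{\sD_0}}$. Then, under uncoded placement and for all $\sM\in[0,\sN]$,
\[
\sR_{\rm nl}(\sM)-\epsilon\sN\ \le\ \sR^\star_\sD(\sM)\ \le\ \sR_{\rm nl}(\sM).
\]
\end{theorem}

\begin{corollary}
\label{cor:limits}
Under uncoded placement the following hold.
\begin{enumerate}
\item For every $\sN$ and $\sM\in[0,\sN]$, with $\sq$ ranging over all prime powers,
\[
\lim_{\sq\to\infty}\lim_{\sK\to\infty}\sR^\star_{\rm all}(\sM)=\sR_{\rm nl}(\sM).
\]
\item For every fixed $\sq=2^\sd$, including $\sq=2$, and every fixed $\sM\ge0$,
\[
\lim_{\sN\to\infty}\lim_{\sK\to\infty}\frac{\sR^\star_{\rm all}(\sM)}{\sN}=
\begin{cases}1-\sM/4,&\sM\le2,\\ 1/\sM,&\sM\ge2.\end{cases}
\]
\end{enumerate}
\end{corollary}

{\bf Remark.} For $\sN\ge2$ and $0<\sM<\sN$ we have $\sR_{\rm nl}>\sR_{\rm lin}$. The gap persists for large libraries, where the SLFR counterpart of the second limit is $(1-\exp(-\sM))/\sM$. There, small caches reduce the load only half as fast for general functions as for linear ones. The theorem needs a very large number of users, and it makes no claim about coded placement. $\hfill\square$

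\section{Proof of Main Result}
\label{sec:proof}

Section~\ref{sec:reduction} reduces the theorem to a bound on the entropy of the library given the broadcast. Sections~\ref{sec:rep} and~\ref{sec:common} concern an arbitrary source and do not involve caches. They show that its positions can be grouped into classes of equal columns, in such a way that a random demand has nearly full entropy on the classes. Section~\ref{sec:cover} then covers the classes with the caches of users whose demands almost coincide.

\subsection{Achievability and Reduction of the Converse}
\label{sec:reduction}

The optimal load is nondecreasing in $\sK$. By adding fictitious users, \eqref{eq:man} gives the load $(1-\mu)/\mu$ for every rational $\mu>0$, and hence in the limit for every $\mu>0$. Memory sharing with $(0,\sN)$ gives the upper bound $\sR_{\rm nl}$, for all $\sK$ and $\sq$.

For real $\sN\ge1$ define $\Gamma(0):=0$ and
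\begin{align}
\Gamma(p):=\max_{1\le x\le1/p}p\,x(\sN+1-x)=\sN-\sR_{\rm nl}(\sN p),\qquad 0<p\le1.
\label{eq:Gamma}
\end{align}
By~\eqref{eq:nl}, $\Gamma$ is concave and nondecreasing.

\begin{proposition}
\label{prop:core}
For every $\epsilon>0$ there is $\sD$ such that the following holds for all $\sL\ge\sD$, $1\le\sd\le\sL$, $\sB\ge1$ and $\mu\in[0,1]$. Let $A\in(\F_2^\sL)^\sB$ have an arbitrary distribution. Suppose that for every $f\in\Vc_\sD^\sd$ there is a set $\Pc_f$ of at most $\mu\sL\sB$ locations such that $f(A)$ is a function of the bits $Z_f$ of $A$ at $\Pc_f$. Then, with $\sN:=\sL/\sd$ not necessarily an integer,
\[
H(A)\le\sB\sd\,\big(\Gamma(\mu)+\epsilon\sN\big).
\]
\end{proposition}

To deduce Theorem~\ref{thm:main}, let $\sD_0$ be this degree, and choose demands in which every $f\in\Vc_{\sD_0}^\sd$ occurs. Let $P_e$ be the probability that some user errs. Append to $X$ a flag for this event and, when it occurs, the whole library. The new message $X'$ is a function of $A$, and
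\[
H(X')\le\sR\sB\sd+1+P_e\sL\sB.
\]
The law of $A$ given any value of $X'$ satisfies the hypothesis of Proposition~\ref{prop:core}. Therefore
\[
\sL\sB-H(X')=H(A|X')\le\sB\sd(\Gamma(\mu)+\epsilon\sN),
\]
and the converse follows as $\sB\to\infty$.

For $\sq$ a power of two, Corollary~\ref{cor:limits} is the case $\sD=\sL$ of the theorem. For other $\sq$, put $\sd=\lfloor\log_2\sq\rfloor$ and write each symbol with $\sd+1$ bits. Each $f\in\Vc_{\sD_0}^\sd$ takes at most $\sq$ values, so it is an allowed demand. The same argument then applies with the ratio $\sL/\sd=\sN(\sd+1)/\sd$. As $\sq\to\infty$ this ratio tends to $\sN$, and $\sd/\log_2\sq$ tends to one.

\paragraph*{Conventions}
From now on $\sD=2^m\le\sL$. The constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly in $\sL,\sd,\sB$ and in the law of $A$, for a fixed value of the parameter $\delta$ introduced below. {\it Random polynomials and matrices are drawn independently of $A$, and every entropy is conditioned on all of them.}

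\paragraph*{Three known facts}
For random vectors $Y,Y'\in\F_2^\sB$, let $\dist[Y;Y']$ be the entropy of the sum of independent copies of $Y$ and $Y'$, minus $\frac12H(Y)+\frac12H(Y')$.
\begin{enumerate}
\item[F1)] {\it Entropic Balog--Szemer\'edi--Gowers lemma} (\cite{tao}, in the form of \cite[Lemma A.2]{ggmt}). If $Y,Y'$ are jointly distributed and $\Sigma=Y+Y'$, then
\[
\sum_z\Pr[\Sigma=z]\,\dist[(Y|\Sigma=z);(Y'|\Sigma=z)]\le3I(Y;Y')+2H(\Sigma)-H(Y)-H(Y').
\]
\item[F2)] {\it Entropic polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.8]{ggmt}. For all $Y,Y'$ there is a subspace $\Cc\subseteq\F_2^\sB$ with $\dist[Y;U_\Cc]\le11\dist[Y;Y']$, where $U_\Cc$ is uniform on $\Cc$.
\item[F3)] {\it Marton's inequality}~\cite{marton}. A random vector in $\F_2^n$ of entropy at least $n-\Delta$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{n\Delta/2}$.
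\end{enumerate}
We have $\dist[Y;U_\Cc]=H(Y+\Cc)+\frac12(\dim\Cc-H(Y))$ and $H(Y)\le H(Y+\Cc)+\dim\Cc$. Thus the subspace in F2 satisfies
\begin{align}
\max\{H(Y+\Cc),\ \dim\Cc-H(Y)\}\le22\dist[Y;Y'].
\label{eq:pfr}
\end{align}

\subsection{A Hash of Low Entropy Forces Repetitions}
\label{sec:rep}

A {\it pattern} $\sigma$ for a realization of $A$ consists of a set of {\it known} positions, together with their columns, and a partition of the other positions into {\it classes}, on each of which $A_b$ is constant. It does not include the columns of the classes. Let $n(\sigma)$ be the number of classes.

\begin{lemma}
\label{lem:rep}
Let $A\in(\F_2^\sL)^\sB$ have any distribution, and let $g$ be uniform on $\Vc_\sD$. There is a pattern $\sigma$, which is a function of $A$, such that
\[
H(\sigma)=o(\sL\sB),\qquad \E\,n(\sigma)\le H(g(A))+o(\sB).
\]
\end{lemma}

\begin{IEEEproof}
Put $\kappa:=\sB/m$. For $0\le i\le m$, a {\it hash of level $i$} is the vector $\phi(A)\in\F_2^\sB$ with $\phi$ uniform on $\Vc_{2^i}$. Hashes are called {\it fresh} if their polynomials are drawn independently.

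\paragraph*{Choice of a level}
Let a round consist of two fresh hashes of each level, and let $\rho_i(t)$ be the entropy of a fresh hash of level $i$ given $t$ rounds. Each $\rho_i(t)$ lies in $[0,\sB]$ and is nonincreasing in $t$. Hence some $t<m(m+1)$ satisfies $\sum_i(\rho_i(t)-\rho_i(t+1))\le\kappa$. Let $V$ denote the first $t$ rounds and put $\rho_i:=\rho_i(t)$. Then $H(V)=O(m^3\sB)=O(\kappa\sL)$, because $\sL\ge2^m$. Moreover:
\begin{itemize}
\item[(P)] Given $V$ and at most two further fresh hashes of each level, a fresh hash of level $i$ has entropy in $[\rho_i-\kappa,\rho_i]$.
\end{itemize}
If $Y$ and $\Psi$ are fresh of levels $i$ and $m$, then $Y+\Psi$ is a hash of level $m$. Thus
\[
H(g(A))\ge\rho_m\ge H(Y|V,\Psi)\ge\rho_i-\kappa.
\]
The $m$ differences $\rho_{i+1}-\rho_i$ add up to at most $\sB$. We may therefore fix $i<m$ such that, with $\rho:=\rho_i$,
\begin{align}
\rho_{i+1}\le\rho+\kappa,\qquad \rho\le H(g(A))+\kappa.
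\label{eq:level}
\end{align}

\paragraph*{A linear code}
Let $Y_1,Y_2$ be fresh of level $i$, and put $V':=(V,Y_1+Y_2)$. Each of $Y_1$, $Y_2$, $Y_1+Y_2$ has entropy $\rho$ given $V$, and $I(Y_1;Y_2|V)\le\kappa$ by (P). Apply F1 for each value of $V$ and of the polynomials, and then~\eqref{eq:pfr} for each value of $Y_1+Y_2$. This gives a subspace $\Cc$, determined by $V'$ and the polynomials drawn so far, with
\begin{align}
H(Y_1+\Cc\,|\,V')=O(\kappa),\qquad \E\dim\Cc\le\rho+O(\kappa).
\label{eq:C}
\end{align}

Let $\Psi$ be fresh of level $i+1$, and consider the pair $(Y_1+\Psi,\ Y_1+\Cc)$. It determines $\Psi+\Cc$. Its entropy given $V'$ is at most $\rho_{i+1}+O(\kappa)\le\rho+O(\kappa)$. Its entropy given $(V',\Psi)$ is $H(Y_1|V',\Psi)\ge\rho-\kappa$, by (P). It follows that $H(\Psi+\Cc|V')=O(\kappa)$.

Any fixed $\phi\in\Vc_{2^{i+1}}$ is the sum of two uniformly distributed polynomials, namely $\psi$ and $\psi+\phi$ with $\psi$ uniform. Therefore
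\begin{align}
H(\phi(A)+\Cc\,|\,V')=O(\kappa)\qquad\text{for every }\phi\in\Vc_{2^{i+1}}.
\label{eq:allphi}
\end{align}
Let $Y_3,Y_4$ be fresh of level $i$. Then~\eqref{eq:allphi} applies to $Y_3$, to $Y_4$ and to the product $Y_3Y_4$. This is where nonlinear demands enter.

\paragraph*{The code is close to a repetition code}
For $\tau\in\F_2^\sB$, let $\lambda(\tau)$ be the rank of the linear map $v\mapsto\tau v+\Cc$ on $\Cc$. Once $Y_3$, $Y_4+\Cc$ and $Y_3Y_4+\Cc$ are given, $Y_4$ lies in a known affine space of dimension $\dim\Cc-\lambda(Y_3)$. On the other hand $H(Y_4|V',Y_3)\ge\rho-\kappa$ by (P). So~\eqref{eq:C} and~\eqref{eq:allphi} give
\begin{align}
\E\,\lambda(Y_3)=O(\kappa).
\label{eq:lambda}
\end{align}

Choose an information set $\Ic$ of $\Cc$, so that $\Cc$ is defined by equations $v_b=\sum_{a\in\Ic}Q_{ab}v_a$ for $b\notin\Ic$. Computing the syndrome of $\tau v$ shows that $\lambda(\tau)$ is the rank of the matrix with entries $Q_{ab}(\tau_a+\tau_b)$. Hence $\lambda$ is subadditive, and it changes by at most one when one entry of $\tau$ changes.

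Choose a column set $\Jc$ of largest size $k\ge0$ for which there are disjoint $k$-sets $\Ic_1,\Ic_2\subseteq\Ic$ with $Q[\Ic_1,\Jc]$ and $Q[\Ic_2,\Jc]$ both invertible. Put $\Ic_0:=\Ic_1\cup\Ic_2$. We claim that
\begin{align}
\E\,k=O(\kappa).
\label{eq:k}
\end{align}
For $u\in\F_2^{\Ic_0}$, let $\lambda^*(u)$ be the least $\lambda(\tau)$ over all $\tau$ that equal $u$ on $\Ic_0$. This function is again subadditive and $1$-Lipschitz.

Let $u_1$ be one on $\Ic_1$ and zero on $\Ic_2$, and let $\tau$ extend it. Restrict the matrix above to the rows $\Ic_0$ and the columns $\Jc$. A column with $\tau_b=0$ equals $Q[\Ic_1,b]$ on $\Ic_1$ and vanishes on $\Ic_2$. A column with $\tau_b=1$ equals $Q[\Ic_2,b]$ on $\Ic_2$ and vanishes on $\Ic_1$. These $k$ columns are independent, so $\lambda^*(u_1)\ge k$. For uniform $u$ this yields
\[
k\le\E\lambda^*(u)+\E\lambda^*(u+u_1)=2\,\E\lambda^*(u).
\]

Now fix $V'$ and all the polynomials. For the resulting conditional law of $Y_3$, put
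\[
\Delta:=\dim\Cc-H(Y_3)+H(Y_3+\Cc)\ge0.
\]
The vector $Y_3$ is determined by its coset and its entries on $\Ic$, so its restriction to $\Ic_0$ has entropy at least $2k-\Delta$. By F3,
\[
k\le2\,\E\lambda(Y_3)+2\sqrt{k\Delta}\le2\,\E\lambda(Y_3)+k/2+2\Delta.
\]
The average of $\Delta$ over the conditioning is $O(\kappa)$, by (P), \eqref{eq:C} and~\eqref{eq:allphi}. Together with~\eqref{eq:lambda}, this proves~\eqref{eq:k}.

For $b\notin\Ic\cup\Jc$ and $s\in\{1,2\}$, subtract from column $b$ of $Q$ the combination of the columns in $\Jc$ that agrees with it on $\Ic_s$, and call the result $Q^s_b$. Suppose that $Q^1_b$ and $Q^2_b$ were nonzero at distinct rows $a_1,a_2\in\Ic\setminus\Ic_0$, respectively. Then we could add $b$, $a_1$, $a_2$ to $\Jc$, $\Ic_1$, $\Ic_2$, against the maximality of $k$. So one of these two vectors has at most one nonzero entry outside $\Ic_0$.

Consequently, on the subcode of $\Cc$ that vanishes on $\Ic_0\cup\Jc$, every coordinate is either zero or a copy of one coordinate in $\Ic\setminus\Ic_0$. This divides $[\sB]$ into a set of null positions and at most $\dim\Cc$ {\it groups}. Let $\Rc$ be the space of vectors that vanish at the null positions and are constant on each group. It contains the subcode, whose codimension in $\Cc$ is at most $3k$. By~\eqref{eq:allphi} and~\eqref{eq:k},
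\begin{align}
H(\phi(A)+\Rc\,|\,V')=O(\kappa)\qquad\text{for every }\phi\in\Vc_{2^{i+1}}.
\label{eq:R}
\end{align}

\paragraph*{From groups to equal columns}
Call a group {\it impure} if $A$ is not constant on it. The coset $v+\Rc$ reveals $v$ at the null positions, and reveals $v_b+v_{b'}$ for $b,b'$ in one group. If $Y_3$ is one at $b$ and zero at $b'$, then this sum for $v=Y_3Y_4$ is the entry of $Y_4$ at $b$.

Thus $Y_4$ is determined by $V'$, $Y_3$, the cosets of $Y_4$ and $Y_3Y_4$ modulo $\Rc$, and one bit for each group on which $Y_3$ is constant. By (P), \eqref{eq:C} and~\eqref{eq:R}, the expected number of groups on which $Y_3$ is not constant is $O(\kappa)$. A uniform polynomial separates two distinct columns with probability $1/2$. Hence the expected number of impure groups is also $O(\kappa)$.

Let the classes of $\sigma$ be the groups that are not impure, and let all other positions be known. To describe $\sigma$, first give $V'$ and the cosets in~\eqref{eq:R} for the $\sL$ coordinate functions $\phi$. This reveals the null columns and all differences within groups. Then give one column of each impure group. We obtain
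\[
H(\sigma)=O(\kappa\sL),\qquad \E\,n(\sigma)\le\E\dim\Cc\le H(g(A))+O(\kappa),
\]
where we used~\eqref{eq:level} and~\eqref{eq:C}.

Finally, fix the auxiliary polynomials so as to minimize $\E\,n(\sigma)+\sqrt m\,H(\sigma)/\sL$. The minimum is at most $H(g(A))+O(\sB/\sqrt m)$. Since $H(g(A))\le\sB$, both claims follow.
\end{IEEEproof}

\subsection{One Pattern for All Demands}
\label{sec:common}

A demand has $\sd$ bits per position, which may be a constant fraction of a column. It may therefore uncover repetitions that a single bit does not. We show that almost all demands uncover the same ones. We begin with a standard sampling property.

\begin{lemma}
\label{lem:sampler}
Let $\mathbf g$ be uniform on $\Vc_\sD^{j+e}$, and let $\Lambda$ be an independent uniform binary $j\times(j+e)$ matrix of rank $j$. Then $f=\Lambda\mathbf g$ is uniform on $\Vc_\sD^j$, and every real function $\Phi$ satisfies
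\[
\Var\E[\Phi(f)|\mathbf g]\le2^{-e}\Var\Phi(f).
\]
\end{lemma}
\begin{IEEEproof}
Uniformity holds because $\Lambda$ is onto. View $f$ and $\mathbf g$ as binary matrices with $\dim\Vc_\sD$ columns, and expand $\Phi=\sum_\omega\hat\Phi(\omega)\chi_\omega$ in characters. We have $\chi_\omega(\Lambda\mathbf g)=\chi_{\Lambda^T\omega}(\mathbf g)$. So for $\omega'\ne0$, the coefficient of $\chi_{\omega'}$ in $\E[\Phi(f)|\mathbf g]$ is
\[
\sum_{\omega\ne0}\hat\Phi(\omega)\Pr[\Lambda^T\omega=\omega'].
\]
As $\Lambda^T$ is injective, these probabilities add up to at most the probability that a fixed nonzero vector lies in its image, which is at most $2^{-e}$. By Cauchy--Schwarz, the squared coefficient is at most $2^{-e}\sum_{\omega\ne0}\hat\Phi(\omega)^2\Pr[\Lambda^T\omega=\omega']$. Summing over $\omega'$ proves the claim.
\end{IEEEproof}

Take $e=1$, and let $f,f'$ come from the same $\mathbf g$ through independent matrices. Let $\ell$ be any function on $\Vc_\sD^j$, and put $\pi_v:=\Pr[\ell(f)=v]$. Lemma~\ref{lem:sampler} gives $\Pr[\ell(f)=\ell(f')=v]\le\pi_v^2+\frac12\pi_v(1-\pi_v)$. Summing over $v$,
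\begin{align}
\Pr[\ell(f)\ne\ell(f')]\ge\tfrac12\Big(1-\sum_v\pi_v^2\Big)\ge\tfrac12\big(1-\max_v\pi_v\big).
\label{eq:agree}
\end{align}

\begin{lemma}
\label{lem:common}
Fix $\delta\in(0,1)$ and put $e:=\lceil\delta\sL\rceil$. Let $A\in(\F_2^\sL)^\sB$ have any distribution. Let $G_j:=(g_1(A),\ldots,g_j(A))$, where $g_1,g_2,\ldots$ are independent and uniform on $\Vc_\sD$. For every $\sd\ge1$ there is a pattern $\sigma$, which is a function of $A$ alone, such that
\begin{align}
H(\sigma|G_{\sd+e})&=o(\sL\sB),\label{eq:common1}\\
H(G_\sd|\sigma)&\ge\sd\,\big(\E\,n(\sigma)-o(\sB)\big).\label{eq:common2}
\end{align}
\end{lemma}

\begin{IEEEproof}
The increments $\theta_j:=H(G_{j+1}|G_j)$ lie in $[0,\sB]$. Choose $j\ge\sd$ to minimize $\theta_j+j\sB/e$, and put $\theta:=\theta_j$. Then $j\le\sd+e$, and $\theta_{j+w}\ge\theta-w\sB/e$ for all $w\ge0$.

Suppose that a random variable $T$ satisfies $H(T|G_{j+1})\le\eta\sL\sB$ with $0<\eta=o(1)$. For $w=\lceil\sqrt\eta\,\sL\rceil$ we then have
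\begin{align}
\frac1wH(G_{j+1+w}|G_{j+1},T)\ge\theta-\frac{w\sB}{e}-\frac{\eta\sL\sB}{w}=\theta-o(\sB).
\label{eq:window}
\end{align}

\paragraph*{A pattern for each hash}
For each $f\in\Vc_\sD^j$, apply Lemma~\ref{lem:rep} to the conditional laws of $A$ given $f(A)$. We obtain patterns $\sigma^f$ such that, for uniform $f$,
\begin{align}
H(\sigma^f|f(A))=o(\sL\sB),\qquad\E\,n(\sigma^f)\le\theta+o(\sB).
\label{eq:sigmaf}
\end{align}

\paragraph*{Neighboring hashes give close patterns}
Draw $f,f'$ from $(g_1,\ldots,g_{j+1})$ as in~\eqref{eq:agree}. Join two positions if they share a class of $\sigma^f$ or of $\sigma^{f'}$. Call a connected component {\it free} if none of its positions is known in either pattern, and let $n_0$ be the number of free components.

Given $T=(\sigma^f,\sigma^{f'})$, each further hash is described by $n_0$ bits. Also $H(T|G_{j+1})=o(\sL\sB)$ by~\eqref{eq:sigmaf}. So~\eqref{eq:window} gives $\E\,n_0\ge\theta-o(\sB)$.

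A free component either is a class of both patterns, or contains a total of $c\ge3$ classes of the two patterns, in which case $c\le3(c-2)$. The number of classes that belong to only one pattern is therefore at most
\[
3\big(n(\sigma^f)+n(\sigma^{f'})-2n_0\big).
\]
Its expectation is $o(\sB)$. We bound it by $\gamma^3\sB$, where $0<\gamma=o(1)$, and we may assume $\gamma<1/2$.

\paragraph*{Majority labels}
If $b$ lies in a class of $\sigma^f$ with at most $1/\gamma$ elements, let its {\it label} $\ell_b^f$ be the least position of that class. Otherwise let $\ell_b^f$ be the column $A_b$. There are at most $\gamma\sB$ larger classes, so
\begin{align}
H(\ell^f|\sigma^f)\le\gamma\sL\sB.
\label{eq:large}
\end{align}
If $\ell_b^f\ne\ell_b^{f'}$, then $b$ lies in a class of size at most $1/\gamma$ that belongs to only one pattern. The expected number of such $b$ is thus at most $\gamma^2\sB$.

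For a given realization of $A$, call $b$ {\it stable} if $\ell_b^f$ takes some value with probability at least $1-\gamma$ over $f$. Let $\ell_b$ be that value if $b$ is stable, and let $\ell_b:=A_b$ otherwise. By~\eqref{eq:agree}, the expected number of unstable positions is at most $2\gamma\sB$.

The vector $\ell$ is a function of $A$. Each of its entries either gives $A_b$ or points to a position $b'\le b$ with $A_{b'}=A_b$. Following the pointers defines a pattern $\sigma$, with one class for each $b$ such that $\ell_b=b$. Such a $b$ also has $\ell_b^f=b$ with probability at least $1-\gamma$. Hence
\begin{align}
\E\,n(\sigma)\le\frac{\E\,n(\sigma^f)}{1-\gamma}\le\theta+o(\sB).
\label{eq:nsigma}
\end{align}

\paragraph*{Cost of the majority labels}
A pointer may need $\log_2\sB$ bits, so it is not enough to count the entries in which $\ell$ and $\ell^f$ differ. Put $\imath_b:=-\log_2\Pr[\ell_b\,|\,\ell_1,\ldots,\ell_{b-1}]$. This is a nonnegative function of $A$, and $\E\sum_b\imath_b=H(\ell)\le\sL\sB$.

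To describe $\ell$ given $\ell^f$, first use $2\sB$ bits to mark the unstable positions and the stable positions with $\ell_b\ne\ell_b^f$. Next give the columns at the unstable positions. Then encode the marked stable labels in increasing order of $b$, each with the distribution $\Pr[\,\cdot\,|\ell_1,\ldots,\ell_{b-1}]$. Given $A$, a stable position is marked with probability at most $\gamma$. Since entropy is at most cross-entropy,
\[
H(\ell|\ell^f)\le2\sB+2\gamma\sL\sB+\gamma\,\E\sum_b\imath_b=o(\sL\sB).
\]
With~\eqref{eq:sigmaf} and~\eqref{eq:large} this gives $H(\sigma|G_j)=o(\sL\sB)$, and hence~\eqref{eq:common1}.

Finally, apply~\eqref{eq:window} with $T=\sigma$. Since $\sigma$ does not depend on the polynomials, the increments $H(G_{a+1}|G_a,\sigma)$ are nonincreasing in $a$. So each of the first $\sd$ increments is at least $\theta-o(\sB)$. Together with~\eqref{eq:nsigma}, this proves~\eqref{eq:common2}.
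\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:core}}
\label{sec:cover}

We may assume $\epsilon<1$. Put $\delta:=\epsilon/6$, $e:=\lceil\delta\sL\rceil$ and $S:=\lceil\delta^{-2}\rceil$. If $\sN\mu>1/\delta$, then $\Gamma(\mu)\ge(1-\delta)\sN$ and the claim follows from $H(A)\le\sL\sB$. So assume that $\sN\mu\le1/\delta$.

Draw $f=\Lambda\mathbf g$ as in Lemma~\ref{lem:sampler} with $j=\sd$, and put $G:=\mathbf g(A)$. The {\it rate} of a set $c$ of locations is
\[
r(c):=\Pr[\Pc_f\cap c\ne\emptyset].
\]
For a single location $\beta$ we write $p_\beta:=r(\{\beta\})$. Then
\begin{align}
r(c)\le\sum_{\beta\in c}p_\beta,\qquad H(Z_f)\le\sum_\beta p_\beta\le\mu\sL\sB.
\label{eq:rates}
\end{align}

\paragraph*{Revealing the library in stages}
Put $x_s:=1+2\sN s/S$ for $0\le s\le2S$. We build functions $U_s$ of $A$, each of which determines a pattern $\sigma_s$. A {\it cell} of stage $s$ is a set of locations of the form $(\text{class of }\sigma_s)\times\{l\}$ with $l\in[\sL]$. All bits in a cell are equal. A cell is {\it open} if none of its locations has been revealed at an earlier stage.

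Let $U_0=\sigma_0$ be the pattern from Lemma~\ref{lem:common}. Given $U_s$, proceed as follows.
\begin{enumerate}
\item Call an open cell {\it heavy} if its rate is at least $1/x_{s+1}$. Reveal the heavy cells, and let $T_s$ be their values.
\item Take the first column of each class of $\sigma_s$. Apply Lemma~\ref{lem:common} to the conditional law of these columns given $(U_s,T_s)$. The resulting pattern merges some classes of $\sigma_s$ and makes others known. This defines $\sigma_{s+1}$.
\item Put $U_{s+1}:=(U_s,T_s,\sigma_{s+1})$.
\end{enumerate}
The variable $U_s$ determines all bits outside the open cells. Every open cell of stage $s+1$ is a union of open cells of stage $s$ that were not heavy. Define
\[
H_s:=H(A|G,U_s),\qquad E_s:=H(Z_f|G,U_s)\ge0.
\]

\paragraph*{Decoding uses up cache entropy}
Both $Z_f$ and $G$ determine $f(A)$, so
\[
E_s\le H(Z_f|U_s)-H(f(A)|U_s).
\]
The first term is at most the expected sum of the rates of the open cells. By~\eqref{eq:common2}, the second is at least $\sd\,\E\,n(\sigma_s)-o(\sB\sd)$. There are at most $\sL\,n(\sigma_s)$ open cells, and $\sd=\sL/\sN$. Therefore
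\begin{align}
E_s\le\E\sum_{c\text{ open at }s}\Big(r(c)-\frac1\sN\Big)+o(\sB\sd).
\label{eq:Es}
\end{align}

\paragraph*{The caches cover the heavy cells}
Fix $\mathbf g$ and a value of $U_s$, and order the heavy cells. Let $h_c\in[0,1]$ be the entropy of the value of $c$, given $G$ and the values of the earlier heavy cells. Let $r_{\mathbf g}(c):=\Pr[\Pc_f\cap c\ne\emptyset\,|\,\mathbf g]$.

Let $T_s^f$ be the values of the heavy cells that meet $\Pc_f$. By the chain rule, the entropy of $T_s$ given $G$ is $\sum_ch_c$. The entropy of $T_s^f$ given $G$, averaged over $\Lambda$, is at least $\sum_cr_{\mathbf g}(c)h_c$. A heavy cell has $x_{s+1}r(c)\ge1$, so
\[
h_c\le x_{s+1}r_{\mathbf g}(c)h_c+x_{s+1}|r(c)-r_{\mathbf g}(c)|.
\]
The cells are functions of $A$ and hence independent of $\mathbf g$. By Lemma~\ref{lem:sampler}, $\E|r(c)-r_{\mathbf g}(c)|\le2^{-e/2}$. There are at most $\sL\sB$ cells, and $x_{s+1}2^{-e/2}\le5\sL\,2^{-\delta\sL/2}=o(1)$. Thus
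\[
H(T_s|G,U_s)\le x_{s+1}H(T_s^f|G,U_s)+o(\sL\sB).
\]
Now $T_s^f$ is a function of $(Z_f,U_s)$, and also of $U_{s+1}$. Hence $H(T_s^f|G,U_s)\le E_s-E_{s+1}$. By~\eqref{eq:common1}, $H(\sigma_{s+1}|G,U_s,T_s)=o(\sL\sB)$. We conclude that
\begin{align}
H_s-H_{s+1}\le x_{s+1}(E_s-E_{s+1})+o(\sL\sB).
\label{eq:step}
\end{align}

\paragraph*{First stage}
Given $f(A)$, the variable $G$ takes at most $2^{e\sB}$ values. So $H(G)+E_0\le H(G,Z_f)\le H(Z_f)+e\sB$. By~\eqref{eq:common1} and~\eqref{eq:rates},
\begin{align}
H(A)=H(G)+H(U_0|G)+H_0\le\sum_\beta p_\beta-E_0+H_0+(\delta+o(1))\sL\sB.
\label{eq:first}
\end{align}

\paragraph*{Last stage}
Let $\nu_s$ be the expected number of open cells, which is nonincreasing in $s$. For $S\le s<2S$, an open cell that is not heavy has rate below $1/(2\sN)$. Since $E_s\ge0$, \eqref{eq:Es} gives
\[
\frac{\nu_s}{2\sN}\le\E\sum_{c\text{ heavy at }s}r(c)+o(\sB\sd).
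\]
Heavy cells of different stages are disjoint. Summing over these $S$ stages and using~\eqref{eq:rates},
\begin{align}
H_{2S}\le\nu_{2S}\le\frac{2\sN\mu}{S}\,\sL\sB+o(\sL\sB)\le(2\delta+o(1))\sL\sB.
\label{eq:last}
\end{align}

\paragraph*{Summing the stages}
Combine~\eqref{eq:step}, \eqref{eq:first} and~\eqref{eq:last}, and sum by parts using $x_0=1$ and $E_{2S}\ge0$. This gives
\begin{align}
H(A)\le\sum_\beta p_\beta+\frac{2\sN}{S}\sum_{s=0}^{2S-1}E_s+(3\delta+o(1))\sL\sB.
\label{eq:sum}
\end{align}
We insert~\eqref{eq:Es} and charge each cell to its locations. Cells of rate zero may be dropped. For the others, \eqref{eq:rates} gives
\[
r(c)-\frac1\sN\le\sum_{\beta\in c}p_\beta\Big(1-\frac{1}{\sN r(c)}\Big)^+.
\]

Fix a realization of $A$ and a location $\beta$. Let $s^*<2S$ be the last stage in~\eqref{eq:sum} at which $\beta$ lies in an open cell, with $s^*=0$ if there is none. Put $x:=x_{s^*}$. The cell of $\beta$ grows with $s$, and it was not heavy at stage $s^*-1$ if $s^*\ge1$. So its rate is below $1/x$ at all stages $s<s^*$. Moreover $p_\beta x\le1$, which is trivial when $s^*=0$. The total charge of $\beta$ in~\eqref{eq:sum} is therefore at most
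\[
p_\beta\Big[1+(x-1)\Big(1-\frac x\sN\Big)^++\frac{2\sN}{S}\Big].
\]
With $y:=\min(x,\sN)$, the first two terms in the bracket add up to $y(\sN+1-y)/\sN$. By~\eqref{eq:Gamma}, the charge is at most $\Gamma(p_\beta)/\sN+2\sN p_\beta/S$.

There are $\sL\sB$ locations, and $\Gamma$ is concave and nondecreasing. Using~\eqref{eq:rates} once more,
\[
H(A)\le\sB\sd\,\Gamma(\mu)+(5\delta+o(1))\sL\sB.
\]
Choosing $m$ so large that the $o(1)$ term is at most $\delta$ proves Proposition~\ref{prop:core}, and with it Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}
We found the optimal load for retrieving arbitrary element-wise functions under uncoded placement, in the limit of many users and large fields. In that limit the leader saving of~\cite{yma,slfr,mt} disappears completely, and no other delivery code makes up for it. Three questions remain open: the load for a moderate number of users, the load for a small fixed degree such as two, and the tradeoff under coded placement.

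\appendices

\section{Example: $\sN=2$, $\sM=1$}
With many users, linear demands need the load $\sR_{\rm lin}=\frac12+\frac14=\frac34$. For arbitrary demands, the messages in~\eqref{eq:W} with $\mu=\frac12$ give a load that tends to one.

It is better to leave one quarter of the positions uncached. Sending both files at those positions costs $\frac12$. The other positions then have cache ratio $\frac23$, and by~\eqref{eq:man} they cost at most $\frac34\cdot\frac12$. The total is $\frac78$, which by Corollary~\ref{cor:limits} is the limit of the optimal load. In the converse, this scheme corresponds to the maximizer $x=\frac32$ in~\eqref{eq:Gamma}, that is, to cells of rate $\frac23$.

\section{Example: Lemma~\ref{lem:rep} Fails for Degree One}
Let $\sB=3$, let $A_1,A_2$ be independent and uniform, and let $A_3=A_1+A_2$. Every $g$ of degree one satisfies
\[
g(A_3)=g(A_1)+g(A_2)+g(0),
\]
so $H(g(A))\le2$. However, each column is uniform, and the three columns are distinct with high probability as $\sL\to\infty$. A pattern whose entropy is negligible compared with $\sL$ therefore has three classes with high probability.

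Linear demands thus pass through linear relations among positions, which is how the omitted messages are rebuilt in~\cite{slfr,mt}. Lemma~\ref{lem:rep} says that for demands of large degree, repetition is essentially the only relation with this property.

\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.
\bibitem{wtp} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1318--1332, 2020.
\bibitem{slfr} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, pp.~4001--4018, 2021.
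\bibitem{mt} Y.~Ma and D.~Tuninetti, ``A general coded caching scheme for scalar linear function retrieval,'' arXiv:2102.02122, 2021.
\bibitem{glfr} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided general linear function retrieval,'' arXiv:2012.14394, 2020.
\bibitem{mm} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided matrix multiplication retrieval,'' arXiv:2007.00856, 2020.
\bibitem{sj} H.~Sun and S.~A. Jafar, ``On the capacity of computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp.~3417--3434, 2020.
\bibitem{nlcb} M.~R. Deylam Salehi, V.~K. Kizhakke Purakkal, and D.~Malak, ``Non-linear function computation broadcast,'' arXiv:2502.13688, 2025.
\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol.~28, no.~4, pp.~1364--1396, 1999.
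\bibitem{ggmt} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, no.~2, pp.~515--549, 2025.
\bibitem{berczi} K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, B.~Maga, and T.~Schwarcz, ``Matroid products via submodular coupling,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2025.
\bibitem{mz} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4928--4937, 2015.
\bibitem{ikw} R.~Impagliazzo, V.~Kabanets, and A.~Wigderson, ``New direct-product testers and 2-query PCPs,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp.~1722--1768, 2012.
\bibitem{cgfs} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, pp.~23--37, 1986.
\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, pp.~603--639, 2010.
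\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.
\end{thebibliography}

\end{document}
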